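# How the Overlap of Stochastic Laws Determines the Complexity of Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sunehag and Hutter build environments from laws, each of which predicts some features in some contexts. With $k$ deterministic laws an agent needs only $O(k)$ errors, however the predicted sets of features overlap. We ask what overlap costs when the laws are stochastic, and answer this for every pattern of overlap. Up to a logarithm, the worst-case number of errors is of order $k^\rho$, where $\rho$ is the size of the largest inseparable subfamily of the predicted feature sets. The exponent is one exactly for $\beta$-acyclic patterns. It is never two, and it takes every larger integer value. Laws about pairs of features can already force exponentially many errors. Our upper and lower bounds also agree in accuracy, confidence and horizon. The same exponent governs the regret when the true laws describe only part of the environment.

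**Keywords:** reinforcement learning, stochastic laws, marginals, hypergraphs, sample complexity

## 1 Introduction

In general reinforcement learning, the next observation may depend on the whole history. For a class of $N$ such environments, the number of steps at which a good agent is far from optimal grows linearly in $N$, up to logarithms [13]. Sunehag and Hutter [16, 17, 18] avoid this dependence by assembling environments from laws. A law may be silent, and when it speaks it predicts only a set of features, which we call its scope. For deterministic laws they prove an error bound that is linear in the number of laws, and they propose this number as a measure of complexity.

Their proof works because an observation that refutes a conjunction of deterministic laws also shows which law failed. In [18] they introduce stochastic laws, and combine them by multiplying predictions with disjoint scopes. For such products they sketch a quadratic bound along the lines of [6]. Deterministic laws, however, may overlap freely, and overlapping stochastic laws can together imply much that none implies alone. If such a consequence fails, the agent may be unable to tell which law to blame. This is Duhem's problem [7], and we ask how many errors it costs.

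We keep the stochastic laws of [18], assume no independence, and let the agent draw all the consequences of the laws. To each family $\mathcal J$ of permitted scopes we attach an integer $\rho(\mathcal J)$. If the environment is determined by $s$ out of $k$ laws, then with probability $1-\delta$ an optimistic agent makes

$$O\!\left(\frac{k^{\rho}}{\varepsilon^2(1-\gamma)^3}\ln\frac{2s}{\delta}\right)$$

errors of size $\varepsilon$, with a constant that depends only on $\mathcal J$ (Theorem 1). For every $\mathcal J$ this is optimal up to the $s$ in the logarithm (Theorem 3). If the true laws do not determine the environment, an agent can still obtain the value they guarantee, with minimax regret $\tilde\Theta(\sqrt{k^\rho T})$ over $T$ steps for fixed $\gamma$ (Theorems 2 and 3). For comparison, applying [13] to all the environments that the laws determine gives $2^k$ or $k^s$ in place of $k^\rho$.

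The closest work on partial hypotheses is by Kosoy [11] and Appel and Kosoy [1], from whom we take the guaranteed value as a benchmark. Their bounds involve decision-estimation coefficients, or dimensions and condition numbers, and do not identify the cost of conjoining hypotheses. Vorob'ev [19] showed that acyclicity decides whether locally consistent marginals always have a joint distribution, and Atserias and Kolaitis [2] proved a corresponding computational dichotomy. Here the cyclic families fall into an infinite hierarchy. The separations that define it are those of the hinge decomposition from database theory [10].

**Outline.** Section 2 recalls agents and laws. Section 3 defines the exponent and proves the upper and lower bounds. Section 4 sums up.

## 2 Background

We first fix the interaction protocol and then describe the hypotheses.

### 2.1 General reinforcement learning

Actions come from a finite set $\mathcal A$. Observations are feature vectors in a finite set $\mathcal O=\prod_{j=1}^m\mathcal O_j$ with at least two elements. The reward is a known function $r:\mathcal O\to[0,1]$. A history is $h_t=a_0x_1\dots a_{t-1}x_t$, and a *context* is a pair $c=(h,a)$. An environment $\mu$ gives a distribution $\mu(\cdot|c)$ on $\mathcal O$ for each context. An agent $\pi$ maps histories to actions.

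For $0\le\gamma<1$, let $V^\pi_\mu(h_t)$ be the expectation of $\sum_{i\ge0}\gamma^ir(x_{t+1+i})$ when $\pi$ is followed from $h_t$, and let $V^*_\mu=\max_\pi V^\pi_\mu$. An *$\varepsilon$-error* is a time $t$ with $V^\pi_\mu(h_t)<V^*_\mu(h_t)-\varepsilon$.

We write $x|_U$ and $p|_U$ for the projection and the marginal on a set $U$ of features. With the convention $0/0=0$, we compare distributions by

$$\mathrm{TV}(p,q)=\sum_x(p(x)-q(x))_+,\qquad H^2(p,q)=\sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2,$$

$$\Delta(p,q)=\sum_x\frac{(p(x)-q(x))^2}{p(x)+q(x)}.$$

Here $H$ is a metric and $H^2\le\Delta\le2H^2$. We use three standard facts.

- $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$.
- The minimax theorem: on a product of compact convex sets in Euclidean spaces, max and min may be exchanged for a continuous function that is concave in the maximized variable and affine in the minimized one.
- Ville's inequality (see [15]): a nonnegative supermartingale that starts at $X_0$ ever reaches $\theta$ with probability at most $X_0/\theta$.

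### 2.2 Laws and optimistic agents

**Definition 1 (Stochastic law [18]).** *In each context a law $\tau$ is either silent or gives a nonempty set $J$ of features, its scope, together with a distribution for $x|_J$. It is true in $\mu$ if, in each context $c$ where it speaks, this distribution equals $\mu(\cdot|c)|_J$.*

A true law is called a restriction of $\mu$ in [18]. An optimistic agent keeps a finite set $\mathcal M_t$ of environments. At time $t$ it selects $\nu_t\in\mathcal M_t$ with the largest $V^*_{\nu_t}(h_t)$ and takes an action that is optimal for $\nu_t$. If $\mathcal M_t$ is empty, it acts arbitrarily.

## 3 Environments determined by overlapping laws

Throughout, $\mathcal T$ is a nonempty set of at most $k$ laws. Their scopes, which may vary with the context, belong to a nonempty family $\mathcal J$.

**Definition 2 (Consistent and determining sets).** *For $S\subseteq\mathcal T$, let $P_c(S)$ be the set of distributions on $\mathcal O$ that have all the marginals predicted by $S$ in context $c$. The set $S$ is consistent if $P_c(S)\ne\emptyset$ for all $c$. It determines $\mu$ if $P_c(S)=\{\mu(\cdot|c)\}$ for all $c$.*

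*Example 1 (Refutation without blame).* Let $y_1,y_2$ be independent and uniform on $\{1,\dots,n\}$, and let $y_3=y_1+y_2$. Take three laws that state the three pair marginals. Together they imply $\mathbb E(y_3-y_1-y_2)^2=0$, so they determine the joint distribution. Suppose that in reality $y_3=y_1+y_2+1$. The first observation refutes the conjunction, although every law is within $1/n$ of the truth in total variation.

The next definition measures how many laws can be entangled in this way.

**Definition 3 (Knots and the overlap exponent).** *A scope $E$ separates a family $\mathcal F\ni E$ if $\mathcal F\setminus\{E\}$ can be partitioned into two nonempty parts such that every feature occurring in both parts lies in $E$. A family is a knot if it has one member, or if it has at least three members and none of them separates it. The overlap exponent $\rho=\rho(\mathcal J)$ is the largest size of a knot $\mathcal F\subseteq\mathcal J$.*

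No member of a knot contains another, since the larger would separate the smaller from the rest.

A *$\beta$-cycle* consists of $d\ge3$ distinct scopes $E_1,\dots,E_d$ for which there are features $j_1,\dots,j_d$ such that, among these scopes, $j_i$ lies in exactly $E_i$ and $E_{i+1}$ (indices modulo $d$). A family without one is *$\beta$-acyclic*. By [8], this holds if and only if every subfamily has a join tree, that is, a tree on its members in which the members containing any given feature are connected.

**Proposition 1 (Values of the exponent).**

*(a) $\rho(\mathcal J)=1$ if $\mathcal J$ is $\beta$-acyclic, and $\rho(\mathcal J)\ge3$ otherwise.*

*(b) For $m\ge3$, the ring $\{1,2\},\{2,3\},\dots,\{m,1\}$ has $\rho=m$.*

*(c) For $m\ge3$, the family of all nonempty sets of features has $\rho=\binom m{\lceil m/2\rceil}$.*

*Proof.* A join tree on at least three scopes has an inner node, and this node separates the family. Conversely, if one scope is removed from a $\beta$-cycle, the others are chained together by features outside it. Hence every $\beta$-cycle is a knot. This proves (a) and (b).

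In (c), Sperner's theorem on antichains gives the upper bound. For the lower bound, take all sets of size $\lceil m/2\rceil$. Let $E$ be one of them and let $E',E''$ be two others. Choose $j'\in E'\setminus E$ and $j''\in E''\setminus E$. Some member contains both features. In a separation by $E$, this member would have to lie in the same part as both $E'$ and $E''$. So there is no separation. ∎

**Splitting a set of laws.** Fix a context and omit it from the notation. Suppose that $P(S)\neq\emptyset$. Discard the silent laws and keep one law for each scope, which does not change $P(S)$. Let $U(S)$ be the union of the scopes.

If $S$ is nonempty and its scopes do not form a knot, we split it into smaller sets $S_1,S_2$. Two laws are split into singletons. A larger set is split along a separating scope, and the law with that scope is put in both parts. In either case $I=U(S_1)\cap U(S_2)$ lies inside a scope of each part. All members of $P(S_1)\cup P(S_2)$ therefore have the same marginal on $I$, namely that of any member of $P(S)$.

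We repeat this until only knots remain, and call the resulting sets of laws the *pieces* of $S$. Each piece has at most $\rho$ laws. By induction, $j\ge2$ laws give at most $2(j-1)$ pieces. So there are always at most $2|\mathcal J|-1$ pieces.

**Lemma 1 (Blame falls on the pieces).** *For every distribution $q$ on $\mathcal O$,*

$$\min_{p\in P(S)}\mathrm{TV}(q,p)\le\sum_{\text{pieces }B}\ \min_{p\in P(B)}\mathrm{TV}(q,p).$$

*Proof.* Consider one split, write $U_i=U(S_i)$, and let $p_i\in P(S_i)$. Put $p_0=\min(p_1,p_2)$ and $w_i=p_i-p_0$. The nonnegative measures $w_1,w_2$ have the same marginal on $I$. Hence

$$w(x)=\frac{w_1|_{U_1}(x|_{U_1})\;w_2|_{U_2}(x|_{U_2})}{w_1|_I(x|_I)}$$

is a measure for the features $U_1\cup U_2$ with marginals $w_i|_{U_i}$. Extend it to $\mathcal O$ by giving the other features fixed values. Then $p=p_0+w$ satisfies

$$p\in P(S),\qquad p|_{U_i}=p_i|_{U_i},\qquad p\ge\min(p_1,p_2).\tag{1}$$

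By induction, for any choice of $p^B\in P(B)$, one for each piece, some $p\in P(S)$ satisfies $p\ge\min_Bp^B$. Then $(q-p)_+\le\sum_B(q-p^B)_+$ pointwise. Sum this over $\mathcal O$. ∎

To get the right dependence on the horizon we need a version for Hellinger distance. Call $B$ *rigid* if $P(B)$ is nonempty and all its members have the same marginal $p_B$ on $U(B)$.

**Lemma 2 (Blame for determining sets).** *If $P(S)=\{p\}$, then every piece of $S$ is rigid, and for every $q$,*

$$H^2(q,p)\le5|\mathcal J|\sum_{\text{pieces }B}H^2(q|_{U(B)},p_B).$$

*Proof.* We first show by induction that every rigid $S$ has the following properties.

1. Its pieces are rigid.
2. If $p_B(x|_{U(B)})>0$ for every piece $B$, then $p_S(x)>0$.
3. For each $x$ in the support of $p_S$, there is a piece $B$ such that no other support point has the same projection on $U(B)$.

These are trivial for a knot. For a split, (1) shows that $S_1$ and $S_2$ are rigid, which gives property 1. For each value of $x|_I$, we may couple the conditional distributions of $p_{S_1}$ and $p_{S_2}$ in any way, and the result must be $p_S$. The independent coupling gives property 2.

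Two distributions have a unique coupling only if one of them is a point mass. So, given a support point $x$, we may assume by symmetry that the conditional distribution of $p_{S_2}$ at $x|_I$ is a point mass. Then $x|_{U_1}$ identifies $x$ within the support, and property 3 for $S_1$ gives property 3 for $S$.

Now let $P(S)=\{p\}$. Features outside $U(S)$ must have one-letter alphabets, so we can ignore them. Let $\Sigma$ be the sum in the statement, and let $z$ be the $q$-mass outside the support of $p$. By property 2, $z\le\Sigma$.

Assign each support point $x$ to a piece $B$ as in property 3, and put $y=x|_{U(B)}$. Then $p_B(y)=p(x)$ and $q|_{U(B)}(y)=q(x)+z_x$, where $z_x$ is the $q$-mass of the points outside the support that project to $y$. Thus

$$\big(\sqrt{q(x)}-\sqrt{p(x)}\big)^2\le2\Big(\sqrt{q|_{U(B)}(y)}-\sqrt{p_B(y)}\Big)^2+2z_x.$$

The points assigned to one piece have distinct projections, so their $z_x$ sum to at most $z$. Therefore $H^2(q,p)\le z+2\Sigma+2(2|\mathcal J|-1)z\le5|\mathcal J|\Sigma$. ∎

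**Excluding sets of laws.** The lemmas suggest testing conjunctions of at most $\rho$ laws, and we do so by betting [15]. A *test* is a nonempty set $B\subseteq\mathcal T$ with $|B|\le\rho$. Let $K\le\min(k^\rho,2^k)$ be the number of tests. Fix $0<\delta<1$ and an integer $s\ge1$, and put

$$\ell=\ln(3s^\rho/\delta).$$

The choice $s=k$ is always allowed in what follows.

A *bet* against $B$ in context $c$ is a function $e:\mathcal O\to[1/2,3/2]$ with $\mathbb E_pe\le1$ for all $p\in P_c(B)$. Each test has a capital that starts at one. After choosing $a_t$, the agent chooses a bet $e_{t,B}$ against each test, and the capital is then multiplied by $e_{t,B}(x_{t+1})$. A test is *excluded* once its capital reaches $2s^\rho/\delta$, and all later bets against it are the constant one. A set of laws is *live* if it contains no excluded test.

**Lemma 3 (Budget and safety).** *Along every history and for every $T$,*

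$$\sum_{t<T}\sum_B\ln e_{t,B}(x_{t+1})\le K\ell.$$

*Any fixed set of at most $s$ true laws stays live forever with probability at least $1-\delta/2$.*

*Proof.* No capital exceeds $3s^\rho/\delta$, which gives the first claim. The capital of a test that consists of true laws is a nonnegative supermartingale. A set of at most $s$ laws contains at most $s^\rho$ tests. Apply Ville's inequality to each. ∎

**Error analysis.** Let $\pi^\circ$ be the optimistic agent for which $\mathcal M_t$ consists of the environments determined by a live set. It chooses its bets to attain the largest sure gain

$$\Gamma_t=\max_{(e_B)}\ \min_{x\in\mathcal O}\ \sum_{B\text{ not excluded}}\ln e_B(x)\ \ge0.$$

Lemma 3 gives $\sum_t\Gamma_t\le K\ell$. It is known that a sure gain can be made by betting against two forecasters who disagree [20]. We need this gain to be available from the tests alone.

**Lemma 4 (Disagreement gives a sure gain).** *For $\nu,\nu'\in\mathcal M_t$ and $c=(h_t,a_t)$,*

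$$\Delta\big(\nu(\cdot|c),\nu'(\cdot|c)\big)\le640|\mathcal J|\,\Gamma_t.$$

*Proof.* By the minimax theorem there is a distribution $q$ with $\Gamma_t=\sum_B\max_{e_B}\mathbb E_q\ln e_B$, where the sum is over the tests that are not excluded. Every term is nonnegative.

For a rigid $B$, put $q_B=q|_{U(B)}$, $\Delta_B=\Delta(q_B,p_B)$ and $g=(q_B-p_B)/(q_B+p_B)$. Then $\mathbb E_{p_B}g=-\Delta_B/2$, $\mathbb E_{q_B}g=\Delta_B/2$ and $\mathbb E_{q_B}g^2\le\Delta_B$. So $1+g/4$ is a bet against $B$, and

$$\mathbb E_q\ln(1+g/4)\ge\Delta_B/8-\Delta_B/16\ge H^2(q_B,p_B)/16.$$

The pieces of a live set are tests that are not excluded. Lemma 2 therefore gives $H^2(q,\nu(\cdot|c))\le80|\mathcal J|\Gamma_t$, and likewise for $\nu'$. The triangle inequality and $\Delta\le2H^2$ finish the proof. ∎

The next lemma plays the role of the variance argument in [12].

**Lemma 5 (Change of measure).** *Let $f:\mathcal O\to[0,1]$, $0<\eta\le1/2$ and $u=\mathbb E_{q}f$. Then*

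$$u+\eta u^2\le\mathbb E_p[f+\eta f^2]+5\Delta(p,q)/\eta.$$

*Proof.* Let $\bar f$ and $\sigma^2$ be the mean and variance of $f$ under $p$, and let $\Delta=\Delta(p,q)$. Considering separately the points with $q>3p$ shows that $q\le3p+2(q-p)^2/(q+p)$. By Cauchy–Schwarz,

$$(u-\bar f)^2\le\Delta\sum_x(p(x)+q(x))(f(x)-\bar f)^2\le\Delta(4\sigma^2+2\Delta).$$

Hence

$$u+\eta u^2-\bar f-\eta\bar f^2\le2|u-\bar f|\le\frac\eta4(4\sigma^2+2\Delta)+\frac{4\Delta}\eta\le\eta\sigma^2+\frac{5\Delta}\eta.\qquad∎$$

**Theorem 1 (Finite error bound for overlapping laws).** *Suppose that $\mu$ is determined by a set $S\subseteq\mathcal T$ of at most $s$ laws, and let $0<\varepsilon<1/(1-\gamma)$. With probability at least $1-\delta$, the number of $\varepsilon$-errors of $\pi^\circ$ is at most*

$$\frac{2^{16}\,|\mathcal J|\,K\,\ell}{\varepsilon^2(1-\gamma)^3}.$$

*Proof.* Put $\eta=\varepsilon(1-\gamma)/2$. While $S$ is live, we have $\mu\in\mathcal M_t$ and define

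$$u_t=(1-\gamma)V^*_{\nu_t}(h_t),\qquad v_t=(1-\gamma)V^{\pi^\circ}_\mu(h_t),\qquad G_t=(u_t+\eta u_t^2-v_t-\eta)_+.$$

After $S$ ceases to be live, keep the definition of $v_t$ and put $G_t=0$. Then $G_t\in[0,1]$, and an $\varepsilon$-error while $S$ is live implies $G_t>\eta$.

Let $Z_t$ indicate that $x_{t+1}$ causes some test to be excluded, so that $\sum_tZ_t\le K$. Let $\mathbb E_t$ denote expectation given $h_t$, and put $b_t=3200|\mathcal J|\Gamma_t/\eta$. We claim that

$$G_t\le\gamma\,\mathbb E_t\max(G_{t+1},Z_t)+b_t.\tag{2}$$

To see this, we may assume that $S$ is live at time $t$. Let

$$\tilde u(x)=(1-\gamma)\max_{\nu\in\mathcal M_t}V^*_\nu(h_ta_tx),\qquad f=(1-\gamma)r+\gamma\tilde u.$$

Bellman's equation shows that $u_t$ is at most the mean of $f$ under $\nu_t(\cdot|h_t,a_t)$. Lemmas 4 and 5 then give $u_t+\eta u_t^2\le\mathbb E_t[f+\eta f^2]+b_t$. By convexity, $f^2\le1-\gamma+\gamma\tilde u^2$. Also $v_t=\mathbb E_t[(1-\gamma)r+\gamma v_{t+1}]$. Hence

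$$u_t+\eta u_t^2-v_t-\eta\le\gamma\,\mathbb E_t\big[\tilde u+\eta\tilde u^2-v_{t+1}-\eta\big]+b_t.$$

The bracket is at most one. If $Z_t=0$, then $\tilde u=u_{t+1}$ and the bracket is at most $G_{t+1}$. This proves (2).

Write $m_t$ for the expectation in (2). Both $m_t$ and $\gamma m_t$ are at least $G_t-b_t$, so $m_t\ge G_t+(1-\gamma)G_t-2b_t$. Using $1\le2-G_t\le2$, we get

$$\mathbb E_t\big[(2-G_{t+1})2^{-Z_t}\big]\le2-m_t\le(2-G_t)\exp\Big(-\frac{1-\gamma}2G_t+2b_t\Big).$$

It follows that

$$X_t=(2-G_t)\prod_{i<t}2^{-Z_i}\exp\Big(\frac{1-\gamma}2G_i-2b_i\Big)$$

is a nonnegative supermartingale with $X_0\le2$. With probability at least $1-\delta/2$ it stays below $4/\delta$, and then

$$\frac{1-\gamma}2\sum_tG_t\le\ln\frac4\delta+K\ln2+2\sum_tb_t\le\frac{6403\,|\mathcal J|K\ell}\eta.$$

With probability at least $1-\delta/2$, the set $S$ stays live. When both events hold, the number of errors is at most $\sum_tG_t/\eta$, which is within the stated bound. ∎

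**Incomplete sets of laws.** A set of true laws need not determine the environment, but it still guarantees a value. For a consistent $S$, let $W_S$ be the unique bounded solution of the robust Bellman equation [9]

$$W_S(h)=\max_a\ \min_{p\in P_{(h,a)}(S)}\mathbb E_{x\sim p}\big[r(x)+\gamma W_S(hax)\big].$$

This is what an agent can secure if it knows only that the laws in $S$ are true. If $S$ determines $\mu$, then $W_S=V^*_\mu$. Adapting the discounted regret of [14], define

$$R_T(S)=\sum_{t<T}\big((1-\gamma)W_S(h_t)-r(x_{t+1})\big).$$

**Theorem 2 (Regret against the true laws).** *Given $\mathcal T,s,\delta$ and $T$, there is an agent such that, for every environment and every set $S\subseteq\mathcal T$ of at most $s$ true laws, with probability at least $1-\delta$,*

$$R_T(S)\le\frac{4\sqrt{|\mathcal J|K\ell T}}{1-\gamma}.$$

*Proof.* Put $\lambda=\sqrt{K\ell/(|\mathcal J|T)}$. If $\lambda>1/2$, the claim follows from $R_T\le T$. So assume $\lambda\le1/2$.

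At time $t$ the agent selects a live consistent set $S_t$ with the largest $W_{S_t}(h_t)$. The empty set is always available. The agent takes a maximizing action $a_t$ in the equation for $W_{S_t}(h_t)$. Put

$$u_t=(1-\gamma)W_{S_t}(h_t),\qquad f_t(x)=(1-\gamma)\big(r(x)+\gamma W_{S_t}(h_ta_tx)\big)\in[0,1].$$

In the context $(h_t,a_t)$ we then have $u_t=\min_{p\in P(S_t)}\mathbb E_pf_t$.

For a piece $B$ of $S_t$, let $\mathcal G_B$ be the set of $g:\mathcal O\to[-1,1]$ with $\mathbb E_pg\le0$ for all $p\in P(B)$. The minimax theorem gives, for every $q$,

$$\min_{p\in P(B)}\mathrm{TV}(q,p)=\max_{0\le\phi\le1}\Big(\mathbb E_q\phi-\max_{p\in P(B)}\mathbb E_p\phi\Big)\le\max_{g\in\mathcal G_B}\mathbb E_qg.$$

By Lemma 1,

$$u_t-\mathbb E_qf_t\le\min_{p\in P(S_t)}\mathrm{TV}(q,p)\le\sum_B\max_{g\in\mathcal G_B}\mathbb E_qg.$$

A second use of the minimax theorem gives $g_B\in\mathcal G_B$ with $\sum_Bg_B(x)\ge u_t-f_t(x)$ for all $x$. The agent bets $1+\lambda g_B$ against each piece $B$, and the constant one against all other tests. Lemma 3 yields

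$$\sum_{t<T}\big(u_t-f_t(x_{t+1})\big)\le K\ell/\lambda+2|\mathcal J|\lambda T.$$

If $S_t$ is still live at time $t+1$, then $f_t(x_{t+1})\le(1-\gamma)r(x_{t+1})+\gamma u_{t+1}$. This inequality can fail at no more than $K$ times, and by at most one each time. Telescoping gives

$$(1-\gamma)\sum_{t<T}\big(u_t-r(x_{t+1})\big)\le K\ell/\lambda+2|\mathcal J|\lambda T+K+1\le4\sqrt{|\mathcal J|K\ell T}.$$

The set $S$ is consistent because its laws are true. It stays live with probability at least $1-\delta$, and then $u_t\ge(1-\gamma)W_S(h_t)$ for all $t$. ∎

**Lower bounds.** We now show that every knot can act as a combination lock. Each scope carries one bit, and the marginals determine the joint distribution. The joint distribution reveals almost nothing about the bits except whether they are all one.

**Lemma 6 (Every knot carries a lock).** *Let $\{E_1,\dots,E_d\}$ be a knot, $0<\alpha\le1/2$ and $\zeta>0$. There are finite alphabets, a reward $r:\mathcal O\to\{0,1\}$, distributions $Q_0,Q_1$ with $Q_i(r=i)=1$, and distributions $F_b$ for $b\in\{0,1\}^d$, such that:*

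*(a) $F_b|_{E_i}$ depends only on $b_i$.*

*(b) $F_b$ is the only distribution with its marginals on $E_1,\dots,E_d$.*

*(c) With $Q^\pm=\frac{1\pm\alpha}2Q_1+\frac{1\mp\alpha}2Q_0$, we have $\mathrm{TV}(F_b,Q^+)\le\zeta$ for $b=(1,\dots,1)$, and $\mathrm{TV}(F_b,Q^-)\le\zeta$ for all other $b$.*

*Proof.* For $d=1$, let one feature of $E_1$ be the binary reward, make all other features constant, and take $F_1=Q^+$ and $F_0=Q^-$. So let $d\ge3$.

We first treat $d$ features $y_1,\dots,y_d$ for which the $i$th scope omits only $y_i$. The $i$th marginal then consists of the sums along lines in direction $i$. We use a long alternating cycle of the kind known from contingency tables [5]. The idea of encoding linear inequalities by line sums appears in [4].

*Step 1: The construction.* For a large $n$, let

$$Y=\{y\in\mathbb Z_n^2\times\{0,1\}^{d-2}:y_2-y_1\in\{0,1\}\},\qquad\chi(y)=(-1)^{[y_1\ne y_2]+y_3+\dots+y_d},$$

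with $\chi=0$ outside $Y$. Call a point of $Y$ positive or negative according to its sign $\chi$. A line in a coordinate direction meets $Y$ either not at all or in two points of opposite sign, and these pairs connect $Y$. Hence the functions supported on $Y$ whose line sums all vanish are exactly the multiples of $\chi$.

Choose distinct positive points $z_0,z_*$ and distinct negative points $z_1,\dots,z_d$. Call the other points of $Y$ ordinary. For each $i$ and each $z\in\{z_*,z_i\}$, add a new letter $\omega_{z,i}$ to every alphabet. Let $C_{z,i}$ be the cube of points obtained from $z$ by replacing any set of coordinates other than the $i$th by this letter. Let $\psi_{z,i}$ equal $(-1)^{\text{number replaced}}$ on $C_{z,i}$ and zero elsewhere. Its line sums vanish in every direction other than $i$.

Let $X$ be the union of $Y$ and the cubes. Put $\kappa=(1/\alpha-1)/2$ and $A=\prod_ib_i$, and define

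$$w_b=w+A\chi+\sum_{i=1}^d(1-b_i)(\psi_{z_*,i}-\psi_{z_i,i}),$$

where $w$ vanishes outside $X$ and is given on $X$ by the following table.

| Point | $w$ | Resulting $w_b$ |
|---|---|---|
| ordinary positive | $\kappa$ | $\kappa+A$ |
| ordinary negative | $\kappa+1$ | $\kappa+1-A$ |
| $z_0$ | $0$ | $A$ |
| $z_*$ | $-1$ | $A-1+\sum_i(1-b_i)$ |
| $z_i$, $1\le i\le d$ | $1$ | $b_i-A$ |
| in $C_{z,i}\setminus\{z\}$ | $1$ | $1\pm(1-b_i)$ |

Thus $w_b\ge0$, and its total mass does not depend on $b$. Let $F_b$ be its normalization. The line sums in direction $i$ depend only on $b_i$, which is (a).

Let $r$ be the indicator of the positive points. Let $Q_1$ and $Q_0$ be uniform on the positive and the negative points, respectively. Extending the first two rows for $w_b$ to all of $Y$ gives a measure of mass $n2^{d-2}/\alpha$. It normalizes to $Q^+$ if $A=1$ and to $Q^-$ if $A=0$. Its $\ell_1$-distance from $w_b$ is $O(d2^d/\alpha)$. The distances in (c) are therefore $O(d/n)$, so (c) holds for large $n$.

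*Step 2: Uniqueness.* Let $w'\ge0$ have the same line sums as $w_b$, and suppose $w'(y)>0$. Every line through $y$ meets $X$. Since $d\ge3$, for any two coordinates there is a point of $X$ that agrees with $y$ on both.

Suppose that some coordinate of $y$ is $\omega_{z,i}$. This letter occurs in $X$ only within $C_{z,i}$, and never in position $i$. Pairing that coordinate with each of the others shows that $y\in C_{z,i}$. If instead $y$ has no new letter, its first two coordinates show that $y\in Y$. So $w'$ is supported on $X$.

A point of $C_{z,i}\setminus\{z\}$ is the only point of $X$ on its line in direction $i$. So $w'=w_b$ at all such points, and $w'-w_b=\theta\chi$ for some real $\theta$. Nonnegativity of $w'$ at $z_0$, $z_*$ and the $z_i$ gives

$$\max\Big(0,\ 1-\sum_i(1-b_i)\Big)\le A+\theta\le\min_ib_i.$$

Both ends equal $A$. Hence $\theta=0$, which is (b).

*Step 3: An arbitrary knot.* We let scope $E_i$ see everything except $y_i$, as in the number-on-the-forehead model [3]. Each feature $j\in\bigcup_iE_i$ stores the tuple $(y_i:j\notin E_i)$, and all other features are constant. This defines a map $\varphi$ from the points $y$ to observations.

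No member of a knot contains another. So $E_i$ holds a copy of every $y_l$ with $l\ne i$, and no copy of $y_i$. Thus $\varphi$ is injective, and the marginal on $E_i$ is an encoding of the $i$th marginal above. Transport all the distributions and the reward along $\varphi$, with reward zero outside its image. Then (a) and (c) are preserved.

For (b), let $F'$ have the same marginals as the transported $F_b$, and suppose $F'(x)>0$. Fix $i$. Within any scope $E_l$ with $l\ne i$, all copies of $y_i$ in $x$ agree, because $x|_{E_l}$ has positive probability under $F_b$. Suppose that two scopes showed different values of $y_i$. Divide the scopes other than $E_i$ into those that show the first value and the rest. Every feature of these scopes that lies outside $E_i$ holds a copy of $y_i$, so it cannot occur in both parts. Then $E_i$ would separate the knot, which is impossible.

So for every $i$ all copies of $y_i$ agree, and $F'$ is supported on the image of $\varphi$. Step 2 now applies. ∎

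**Theorem 3 (The exponent cannot be lowered).** *Let $\mathcal J$ be any family of scopes, let $\rho=\rho(\mathcal J)$, and suppose that $N=\lfloor k/\rho\rfloor^\rho\ge4$. In each of the following cases there are alphabets, actions, a reward and at most $k$ laws with scopes in $\mathcal J$, such that for every agent the stated conclusion holds in some environment determined by a set $S$ of $\rho$ of the laws.*

*(a) For $0<\delta\le1/64$ and $0<\varepsilon\le1/(32(1-\gamma))$: with probability greater than $\delta$, the number of $\varepsilon$-errors exceeds*

$$\frac{N\ln(1/\delta)}{2^{16}\,\varepsilon^2(1-\gamma)^3}.$$

*(b) For $T\ge N$: $\ \mathbb ER_T(S)\ge\sqrt{NT}/140$.*

*Proof.* Apply Lemma 6 to a knot $\{E_1,\dots,E_\rho\}$ with $\zeta<\alpha/4$. The numbers $\alpha$ and $\zeta$, and positive integers $L$ and $D$, are chosen below. Let $\mathcal A=\{1,\dots,\lfloor k/\rho\rfloor\}^\rho$, and write $a(i)$ for the $i$th coordinate of an action. Call the actions at times $0,L,2L,\dots$ decisions.

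For each $i\le\rho$ and $v\le\lfloor k/\rho\rfloor$ there is a law $\tau_{i,v}$ with scope $E_i$. After a decision $a$, it predicts the marginal of Lemma 6(a) with $b_i=[a(i)=v]$. At other times it predicts that its features repeat their last values.

For $a^*\in\mathcal A$, Lemma 6(b) shows that $S=\{\tau_{i,a^*(i)}:i\le\rho\}$ determines an environment $\mu_{a^*}$. In it, a decision $a$ draws an observation from $F_b$ with $b_i=[a(i)=a^*(i)]$, and this observation is held for $L$ steps. The mean reward of $a^*$ exceeds that of any other decision by more than $\alpha/2$.

The rest is a standard bandit argument. Let $\tilde\mu_{a^*}$ be the same environment with $Q^+$ used for $a^*$ and $Q^-$ for all other decisions. Let $\tilde\mu_0$ use $Q^-$ for every decision. Given an agent, choose $a^*$ that is taken at most $D/N$ times in expectation among the first $D$ decisions in $\tilde\mu_0$. Let $\Omega$ be the event that $a^*$ is taken fewer than $D/2$ times among these decisions. By Markov's inequality, $\tilde\mu_0(\Omega)\ge1/2$.

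We have $\mathrm{KL}(Q^-\|Q^+)=\alpha\ln\frac{1+\alpha}{1-\alpha}\le4\alpha^2$. The chain rule and data processing give

$$4\alpha^2D/N\ge\tfrac12\ln\frac1{\tilde\mu_{a^*}(\Omega)}-\ln2.$$

Coupling the $D$ draws by Lemma 6(c), we obtain

$$\mu_{a^*}(\Omega)\ge\tfrac14e^{-8\alpha^2D/N}-D\zeta.\tag{3}$$

(a) Take

$$\alpha=16\varepsilon(1-\gamma),\qquad L=\Big\lceil\frac1{2(1-\gamma)}\Big\rceil,\qquad D=\Big\lfloor\frac N{8\alpha^2}\ln\frac1{8\delta}\Big\rfloor\ge4,\qquad\zeta<\delta/D.$$

By (3), $\Omega$ has probability greater than $\delta$. On $\Omega$, more than $D/2-1\ge D/4$ decisions after the first differ from $a^*$.

Consider such a decision, at time $jL$. At each of the $L$ times $t$ with $(j-1)L<t\le jL$, the history $h_t$ already determines this decision. Always deciding on $a^*$ maximizes the expected reward at every future step. Since $\gamma^i\ge1/2$ for $i<L$, the agent's loss of value at time $t$ exceeds

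$$\frac\alpha2\cdot\frac12\cdot\frac L2\ge\frac\alpha{16(1-\gamma)}=\varepsilon.$$

So there are more than $LD/4$ errors. Finally, $\ln\frac1{8\delta}\ge\frac12\ln\frac1\delta$, and rounding reduces $D$ by at most a half. This gives the stated bound.

(b) Take $L=1$, $D=T$ and $\alpha=\sqrt{N/(8T)}$. For small enough $\zeta$, (3) gives $\mu_{a^*}(\Omega)\ge1/12$. Here $(1-\gamma)W_S$ is the mean reward of $a^*$. Hence

$$\mathbb ER_T(S)\ge\frac\alpha2\cdot\frac T2\cdot\frac1{12}\ge\frac{\sqrt{NT}}{140}.\qquad∎$$

For $\rho\ge3$, two laws with the same scope in this construction never differ by more than $2\zeta$ in total variation, and two laws with different scopes are always consistent. So the errors occur although no two laws ever disagree appreciably.

In [18] the reward is itself a feature, a case covered by Theorems 1 and 2. To put Theorem 3(a) in that form, add a reward feature with its own scope and one law that pays $r(x_t)$ a step later. This leaves $\rho$ unchanged and multiplies the losses of value by $\gamma$.

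**Corollary 1 (Complexity of a pattern of overlap).** *Let $k\ge4\rho$ and $\rho\le s\le k$, and let $\varepsilon,\delta$ be as in Theorem 3(a). Let $\Lambda$ be the least number such that, for all alphabets, actions, rewards and sets of at most $k$ laws with scopes in $\mathcal J$, some agent makes at most $\Lambda$ $\varepsilon$-errors with probability at least $1-\delta$ in every environment determined by at most $s$ of the laws. Then*

$$c_{\mathcal J}\,\frac{k^\rho\ln(1/\delta)}{\varepsilon^2(1-\gamma)^3}\le\Lambda\le C_{\mathcal J}\,\frac{k^\rho\ln(s/\delta)}{\varepsilon^2(1-\gamma)^3},$$

*where the positive constants depend only on $\mathcal J$.*

*Example 2 (Closing a chain).* Let each law predict two neighbouring features in a chain. Then $\rho=1$. Now permit one more scope, which joins the two ends. By Proposition 1, $\rho$ jumps to $m$. With $k=3m$ laws, Theorem 3 gives $\Omega(3^{k/3})$ errors. Deterministic laws on the same ring need only $O(k)$ errors [18].

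*Example 3 (Unrestricted scopes).* The definition of a stochastic law in [18] permits every scope. With two, three, four and five features, the exponent is then $1$, $3$, $6$ and $10$, respectively.

## 4 Conclusions

For overlapping stochastic laws, the worst-case complexity of learning is governed by the number of conjunctions of at most $\rho$ laws, where $\rho$ is the size of the largest knot. Testing these conjunctions is enough, and no agent can improve on the resulting exponent. The number of laws itself is the right measure exactly when the scopes are $\beta$-acyclic.

Like the deterministic bound of [18], our upper bounds do not depend on the alphabets or on the number of actions, and the lower bounds let both grow. For fixed $\mathcal J$ and fixed accuracy parameters, Theorem 3(a) uses $O(\log k)$ bits per feature and polynomially many actions. We have not determined the rate for fixed alphabets, or whether the $\ln s$ in Corollary 1 is needed. We make no claim that the agents are computationally efficient.
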